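\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{\bf Coordinatewise Thresholding and the Exact Matrix--Vector Limit of Sparse Estimation in a Gaussian Vector Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a sparse equation can be estimated by coordinatewise thresholding, and by every other algorithm that uses $o(T)$ products with the design matrix or its transpose, where $T$ is the sample size. The model is a Gaussian VAR(1) in which a target depends on $s$ of $d\gg T$ independent AR(1) predictors. Their common root and the noise variance are known, and $s\log(d/T)$ is proportional to $T$. A scalar equation gives the limiting loss of a warm-started path with an observable stopping rule, for cyclic or simultaneous updates and for a class of rules that includes Broken Adaptive Ridge (BAR), soft and hard thresholding. Our main result is an unconditional lower bound for randomly placed coefficients. Outside a countable set of noise variances, no algorithm with $o(T)$ adaptive products and unlimited computation improves on the limit approached by suitably weighted hard thresholding. Since $T$ products reveal the design, and best subset selection can then do arbitrarily better, the order of this budget cannot be increased. With serially independent predictors, the limiting loss of BAR is at most that of the optimally tuned Lasso, and can be smaller by an unbounded factor. We also find the largest information-criterion weight that never sacrifices accuracy along the stopped path.
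\end{abstract}

\section{Introduction}

Best subset selection is the benchmark of sparse regression, and the methods used in its place are mostly computed in the same way. One visits the coefficients in turn, applies a thresholding rule to each, and lowers the threshold along a grid. Soft thresholding gives the Lasso \citep{Tib96}. Rules with less shrinkage give SCAD \citep{FL01}, local minimizers of the $\ell_0$ criterion \citep{HM20}, and the coordinatewise form of Broken Adaptive Ridge (BAR) \citep{Dai18,Kaw21}.

For large vector autoregressions (VARs), error bounds were first obtained for $\ell_1$ methods \citep{BM15,KC15}; see \citet{KP21} for a review. \citet{CMP26} recently proposed BAR as a closer substitute for the $\ell_0$ penalty. They prove that its fixed points attain the Lasso rate when, in the exactly sparse case, $s\sqrt{\log(d)/T}\to0$. Their simulations favor BAR over the Lasso, but bounds of equal order cannot express that advantage. The bounds also leave aside the iterates of the algorithm and the information criterion that tunes it. This raises the question studied here. How much of the distance from the Lasso to best subset selection can coordinatewise thresholding cover, and could a different iterative method cover more?

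Existing answers are partial. \citet{ZLZ18} obtain optimal rates, up to constants, for a modified pathwise coordinate algorithm. For independent Gaussian observations, sharp sample size thresholds are known for $\ell_1$ methods \citep{DT09,Wai09}. Explicit constants are also available for orthogonal matching pursuit \citep{FR12}, successive decoding \citep{JB14}, and message passing with sublinear sparsity \citep{Tak25}. Exhaustive search needs fewer observations \citep{RXZ19}, and the gap is believed to be computational. The evidence includes an overlap gap property, which locates the barrier up to constants \citep{GZ22}, and low-degree lower bounds for a related testing problem \citep{Ban22}. The closest estimation lower bounds are those of \citet{CMW20} and \citet{MW22}. They are exact, but concern a fixed number of Lipschitz first-order iterations with $d$ proportional to $T$. Matrix--vector lower bounds without such regularity restrictions are known for principal components \citep{SER18} and for solving ill-conditioned least squares problems \citep{Bra20}.

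This paper gives an exact answer in a Gaussian VAR(1) with independent AR(1) predictors, in the regime $s\asymp T/\log(d/T)$ where the methods separate. Theorem~\ref{thm:path} computes the limiting loss along a thresholding path. Theorem~\ref{thm:lower}, the main result, is a converse for every algorithm that accesses the design through $o(T)$ matrix--vector products. The products may be chosen adaptively, the computation between them is unrestricted, and no complexity conjecture is used. The bounds meet for every profile of coefficient magnitudes, outside a countable set of noise variances. For $s$ randomly placed coefficients of equal magnitude, the critical sample size is
\begin{equation}\label{eq:intro}
T_*=2s\log(d/s)\sqrt{1+2\psi\varrho+\varrho^2},\qquad
\psi=\frac{1+\phi^2}{1-\phi^2},
\end{equation}
where $\phi$ is the autoregressive root and $\varrho$ the noise-to-signal variance ratio. Above $T_*$ by a constant factor, one weighted sweep is consistent. Below it by a constant factor, no such algorithm improves on the zero vector. To our knowledge, this converse is new even for independent observations.

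Two further results concern BAR directly. When $\phi=0$, its limiting loss is at most that of the Lasso at any penalty, and the ratio can be arbitrarily small. Moreover, the jump of the thresholding rule determines exactly which information criteria can be used on the stopped path without loss of accuracy.

Our design is more special than that of \citet{CMP26}, which is what makes exact constants possible. The lower bound does not cover all polynomial-time algorithms, since these may read the whole design.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For an index set $U$, $X_U$ collects the corresponding columns of $X$. Limits are taken as $T\to\infty$, and $c,C$ are positive constants that do not depend on $T$.

\section{Modeling Set up}\label{sec:setup}

Consider the stable VAR(1) in $d+1$ variables
\begin{equation}\label{eq:var}
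x_t=\phi x_{t-1}+\sqrt{1-\phi^2}\,w_t,\qquad y_t=\beta'x_{t-1}+u_t .
\end{equation}
Stacking the target equation over $t=1,\dots,T$ gives $y=X\beta+u$. Let $S$ be the support of $\beta$, and put
\[
s=|S|,\qquad L=\log(d/T),\qquad \epsilon=\sqrt{2L/T}.
\]

\begin{assumption}[Data generating process]\label{ass:dgp}
The innovations $w_t\sim N(0,I_d)$ and $u_t\sim N(0,\sigma^2)$ are mutually and serially independent, and $x_t$ is stationary. The constants $\sigma>0$ and $|\phi|<1$ are fixed and known. Moreover, $d/T\to\infty$ and $\log d=o(T)$.
\end{assumption}

The columns of $X$ are then independent $N(0,\Phi)$ vectors, with $\Phi_{tt'}=\phi^{|t-t'|}$. We measure accuracy by the loss $\|\hat\beta-\beta\|^2$. It equals the excess mean squared one-step forecast error on an independent realization.

\begin{assumption}[Coefficient profile]\label{ass:profile}
The measures $\mu_T=\epsilon^2\sum_{j\in S}\delta_{|\beta_j|/\epsilon}$ converge weakly to a finite measure $\mu$ on $[0,\infty)$, and $\|\beta\|^2\to\rho_0:=\int x^2\,d\mu(x)\in(0,\infty)$.
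\end{assumption}

The total mass of $\mu$ is $\bar\mu=\lim 2sL/T$. Hence $s=o(T)$ and $\log(d/s)\sim L$. The mass may be arbitrarily large, and no minimum signal strength is imposed.

A \emph{thresholding rule} is an odd function $\Theta$ that vanishes on $[0,1]$, is continuous and positive on $(1,\infty)$, and has $\Theta(z)/z$ nondecreasing and at most one for $z>0$. Write $\Theta_\tau(z)=\tau\Theta(z/\tau)$. For $z>1$, the soft, BAR and hard rules are
\[
\Theta^{\rm soft}(z)=z-1,\qquad
\Theta^{\rm BAR}(z)=\tfrac12\bigl(z+\sqrt{z^2-1}\bigr),\qquad
\Theta^{\rm hard}(z)=z.
\]
The SCAD rule also qualifies. Thresholding the true coefficients at level $\tau\epsilon$ leads to the loss function
\[
R_\Theta(\tau)=\int\{x-\Theta_\tau(x)\}^2\,d\mu(x),
\]
which is nondecreasing and right-continuous. In particular, $R_{\rm hard}(\tau)=\int_{[0,\tau]}x^2\,d\mu$.

A fit with loss $\rho$ leaves a residual whose covariance is about $\sigma^2I+\rho\Phi$. The residual is serially correlated although $u_t$ is not, so it can pay to weight the scores. The score of an irrelevant predictor has variance about $v_0(\rho)/T$ without weights, and $v_*(\rho)/T$ with generalized least squares weights, where
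\begin{equation}\label{eq:v}
v_0(\rho)=\sigma^2+\psi\rho,\qquad
v_*(\rho)=\sqrt{\sigma^4+2\psi\sigma^2\rho+\rho^2}.
\end{equation}
We have $\sigma^2+\rho\le v_*(\rho)\le v_0(\rho)$, with equalities when $\phi=0$.

Fix $v\in\{v_0,v_*\}$, a slack $\delta\in(0,1)$, and a grid $\tau_1\ge\dots\ge\tau_G$ with $(1-\delta)\tau_G^2>\sigma^2$. None of these depends on $T$. Grid values may repeat, and we always take them to avoid the atoms of $\mu$. Define $\bar\rho_g>0$ by $v(\bar\rho_g)=(1-\delta)\tau_g^2$. If $v=v_0$, set $W_g=I$. If $v=v_*$, set $W_g\propto(\sigma^2I+\bar\rho_g\Phi)^{-1}$, scaled so that $\tr(W_g\Phi)=T$.

\begin{algorithm}[h]
\caption{Pathwise Coordinatewise Thresholding}\label{alg}
\begin{algorithmic}[1]
\State Initialize $b=b^{(0)}=0$.
\For{$g=1,\dots,G$}
 \For{$j=1,\dots,d$}
  \State Set $r=y-Xb$ (cyclic) or $r=y-Xb^{(g-1)}$ (simultaneous).
  \State If $T^{-1}r'W_g\Phi W_gr>(1-\delta)\tau_g^2$, stop and return $\hat\beta=b$.\label{line:stop}
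  \State Update $b_j\leftarrow\Theta_{\tau_g\epsilon}\bigl(b_j+T^{-1}X_j'W_gr\bigr)$.\label{line:update}
 \EndFor
 \State Record $b^{(g)}=b$.
\EndFor
\State Return $\hat\beta=b$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Relation to BAR]
With the BAR rule, $W_g=I$ and penalty $\lambda=\tau_g^2\epsilon^2/4$, line~\ref{line:update} is the update of \citet{CMP26} with the column second moments set to their population value of one. Their procedure restarts from Ridge at each grid point. Algorithm~\ref{alg} starts at zero, uses warm starts, and stops when the threshold reaches the noise level of the scores.
\end{remark}

\section{High-Dimensional Theory \& Exact Error Limits}

\subsection{The Thresholding Path}

When $s\log(d/s)$ is proportional to $T$, sample Gram matrices are not uniformly close to their population values over supports of size $s$. They are close, however, on supports that add very few predictors to $S$. The triangular part in the next lemma is needed for cyclic updates.

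\begin{lemma}[Concentration near the true support]\label{lem:gram}
Let Assumptions \ref{ass:dgp} and \ref{ass:profile} hold, and let $0<k_T\le d$ satisfy $k_T\log(ed/k_T)=o(T)$. Let $H$ be deterministic and symmetric with $\|H\|_\op\le C$. For $U=S\cup F$, put $D_U=T^{-1}\{X_U'HX_U-\tr(H\Phi)I\}$, and let $D_U^-$ be its strictly lower triangular part. Then
\[
\max_{|F|\le k_T}\bigl\{\|D_U\|_\op+\|D_U^-\|_\op+\|T^{-1}X_U'Hu\|\bigr\}
+T^{-1}|u'Hu-\sigma^2\tr H|=o_p(1).
\]
\end{lemma}

The stopping rule keeps the path on such supports. Each sweep then acts as if it thresholded $\beta$ itself. This lowers the residual variance, which permits a lower threshold in the next sweep. The process stalls at
\[
\tau(\Theta,v)=\max\bigl\{\tau>0:\tau^2\le v(R_\Theta(\tau))\bigr\},
\qquad
\mathcal R(\Theta,v)=R_\Theta\bigl(\tau(\Theta,v)\bigr).
\]
The maximum exists by upper semicontinuity and is at least $\sigma$. Put $\rho_g=R_\Theta(\tau_g)$ for $g\ge1$. Call $g$ \emph{reachable} if $v(\rho_{i-1})<(1-\delta)\tau_i^2$ for $i=1,\dots,g$.

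\begin{theorem}[Limit of the path]\label{thm:path}
Under Assumptions \ref{ass:dgp} and \ref{ass:profile}, the following hold for every thresholding rule, either choice of $v$, and both versions of Algorithm~\ref{alg}.

\smallskip\noindent{\rm(i)} The number of predictors outside $S$ that are ever active is $o_p(T/L)$. If $g$ is reachable, sweep $g$ is completed with probability tending to one, and
\[
\|b^{(g)}-\beta\|^2\overset p\to\rho_g,\quad
T^{-1}\|y-Xb^{(g)}\|^2\overset p\to\sigma^2+\rho_g,\quad
\epsilon^2\|b^{(g)}\|_0\overset p\to\mu(\tau_g,\infty).
\]

\noindent{\rm(ii)} For every $\eta>0$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and the grid satisfies
\[
(1-\delta)\tau_1^2>v(\rho_0),\qquad
\tau_g^2\ge(1-\delta)\tau_{g-1}^2\ \ (g\ge2),\qquad
(1-\delta)\tau_G\le\sigma,
\]
then
\[
\mathcal R(\Theta,v)-o_p(1)\le\|\hat\beta-\beta\|^2\le\mathcal R(\Theta,v)+\eta+o_p(1).
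\]
\end{theorem}

For hard thresholding and $\phi=0$, this stalling condition is of the kind familiar from successive decoding \citep{JB14}. The control of irrelevant predictors adapts the comparison with an oracle run used for matching pursuit by \citet{TG07} and \citet{FR12}.

\subsection{Comparison with the Lasso}

Less shrinkage means a smaller $R_\Theta$, and hence
\begin{equation}\label{eq:order}
\mathcal R({\rm hard},v)\le\mathcal R({\rm BAR},v)\le\mathcal R({\rm soft},v).
\end{equation}
The second inequality is strict whenever $\mathcal R({\rm soft},v)<\rho_0$, because $\mu$ then has mass above $\tau({\rm soft},v)$. To turn this into a statement about the Lasso, we must also cover penalties beyond the stopping point.

\begin{proposition}[The Lasso at every penalty]\label{prop:lasso}
Let Assumptions \ref{ass:dgp} and \ref{ass:profile} hold with $\phi=0$. Uniformly over $\lambda>0$, every minimizer $\hat b$ of $(2T)^{-1}\|y-Xb\|^2+\lambda\|b\|_1$ satisfies
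$\|\hat b-\beta\|^2\ge\mathcal R({\rm soft},v_0)-o_p(1)$.
\end{proposition}

\begin{example}[An unbounded advantage]
Let $\phi=0$ and $d\mu=dx/x$ on $[1,B]$, with $B\ge e$. Since $z-\Theta^{\rm BAR}(z)\le1/(2z)$ for $z>1$,
\[
R_{\rm BAR}(\tau)\le\int_0^\tau x\,dx+\int_\tau^\infty\frac{\tau^4}{4x^3}\,dx=\frac58\tau^2 .
\]
Thus $\tau({\rm BAR},v_0)^2\le8\sigma^2/3$ and $\mathcal R({\rm BAR},v_0)\le5\sigma^2/3$, whatever $B$ is. In contrast, $R_{\rm soft}(B/e)\ge(B/e)^2$, so $\mathcal R({\rm soft},v_0)\ge B^2/e^2$. The best Lasso retains more than a quarter of the loss $\rho_0=(B^2-1)/2$ of the zero vector.
\end{example}

\subsection{A Lower Bound for Matrix--Vector Algorithms}

\begin{definition}
An \emph{$N$-product algorithm} is given $y$, $\sigma$, $\phi$ and the unordered magnitudes of the coefficients. It makes at most $N$ queries, each returning $X'a$ or $Xc$ for a vector $a\in\R^T$ or $c\in\R^d$ of its choice. The queries and the output $\hat\beta$ are arbitrary measurable functions of the inputs, the earlier answers and an independent random seed.
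\end{definition}

With $N=o(T)$, this class contains gradient, proximal, conjugate gradient and message passing methods run for $o(T)$ iterations in total. The simultaneous version of Algorithm~\ref{alg} uses at most $2G$ products. The cyclic version needs only $X'W_gy$, together with $X_j$ and $X'W_gX_j$ for each predictor that is ever active. By Theorem~\ref{thm:path}(i), that is $O(T/L)$ products with probability tending to one. The same accounting covers any rule, order, tuning and number of sweeps, provided $o(T)$ distinct predictors are activated. Sample column norms are not supplied for free.

\begin{theorem}[Matrix--vector lower bound]\label{thm:lower}
Let Assumptions \ref{ass:dgp} and \ref{ass:profile} hold. Place the coefficient magnitudes at uniformly random positions with independent random signs, independently of $(X,u)$. Suppose that $\tau>0$ satisfies
\begin{equation}\label{eq:barrier}
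\tau^2<v_*\bigl(R_{\rm hard}(\tau)\bigr).
\end{equation}
Then every sequence of $N$-product algorithms with $N=o(T)$ has
\[
\|\hat\beta-\beta\|^2\ge R_{\rm hard}(\tau)-o_p(1).
\]
\end{theorem}

The proof compares the algorithm with a single noisy observation of the coefficients below $\tau\epsilon$. Such an observation is very unlikely to locate any fixed fraction of them, even up to a subspace of dimension $o(T)$.

\begin{lemma}[Subspaces miss weak coefficients]\label{lem:seq}
Suppose $L\to\infty$, and fix $\tau>0$ and $\delta_1\in(0,1)$. Let $\beta$ vanish outside at most $s$ independent blocks of size $M\ge e^L$. Each block has one nonzero entry, of known magnitude at most $\tau\epsilon$, with uniform position and sign. Observe $\xi\sim N(\sqrt{TJ}\beta,I)$, where $\tau^2J\le(1-\delta_1)^2$. Let $\Pi$ be an orthogonal projection of rank at most $N$ that is conditionally independent of $\beta$ given $\xi$. Then, for all large $T$ and every $\eta>0$,
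\[
\PP(\|\Pi\beta\|^2>\eta)\le 4^{s}2^{N+1}e^{-c\eta T},
\]
where $c$ depends only on $\tau$ and $\delta_1$. The bound is uniform in $J$ and $\Pi$.
\end{lemma}

We use Gaussian conditioning as in \citet{BM11} and \citet{MW22}. Following \citet{SER18}, we truncate when the overlap of the queries with $\beta$ first exceeds a small level $\eta$. Truncation alone does not suffice. Queries $X'a$ can still gain information of order $\eta T$, the same order as the exponent in Lemma~\ref{lem:seq}.

The additional observation is that each such query has a mean that is a \emph{scalar} multiple of the unexplored part of $\beta$. We round these scalars to integers and take a union bound over their $e^{o(T)}$ possible sequences. For a fixed sequence, all the queries together amount to one observation as in Lemma~\ref{lem:seq}. The information left over is $O(\eta^{3/2}T+N)$, which is too little to cross the level $\eta$.

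\begin{corollary}[The exact limit]\label{cor:exact}
Let Assumptions \ref{ass:dgp} and \ref{ass:profile} hold, with random placement as in Theorem~\ref{thm:lower}.

\smallskip\noindent{\rm(i)} Fix $\mu$ and $\phi$. For all but countably many $\sigma$, every $o(T)$-product algorithm has loss at least $\mathcal R({\rm hard},v_*)-o_p(1)$. For each $\eta>0$, weighted hard thresholding has loss at most $\mathcal R({\rm hard},v_*)+\eta+o_p(1)$ after a bounded number of sweeps.

\smallskip\noindent{\rm(ii)} Suppose the nonzero magnitudes are equal, and define $T_*$ by \eqref{eq:intro} with $\varrho=\sigma^2/\rho_0$. If $\lim T/T_*>1$, one weighted sweep of hard thresholding at a suitable level has loss $o_p(1)$. If $\lim T/T_*<1$, every $o(T)$-product algorithm has loss at least $\rho_0-o_p(1)$.
\end{corollary}

Persistence makes the weights matter. For the unweighted stopped path, the square root in \eqref{eq:intro} is replaced by $\psi+\varrho$. With $\phi=0.9$ and $\varrho=1$, the factor rises from about $4.6$ to about $10.5$.

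The barrier in Theorem~\ref{thm:lower} can lie far above the statistical limit.

\begin{proposition}[Best subset selection]\label{prop:bss}
Under Assumptions \ref{ass:dgp} and \ref{ass:profile}, least squares subject to $\|b\|_0\le s$ has loss at most $C\sigma^2$ with probability tending to one, where $C$ depends only on $\bar\mu$ and $\phi$.
\end{proposition}

Take equal magnitudes and $\bar\mu>1$. Then $\lim T/T_*<1$ for every $\sigma$, so $o(T)$ products leave the loss at $\rho_0$. But $T$ products reveal $X$ and allow loss $C\sigma^2$, which is arbitrarily smaller when $\sigma$ is small. Theorem~\ref{thm:lower} therefore fails at $N=T$.

\subsection{Information-criterion tuning}

Let $\bar g$ be the last reachable index. Select $\hat g\in\{0,\dots,\bar g\}$ by minimizing
\[
IC(g)=\log\bigl(T^{-1}\|y-Xb^{(g)}\|^2\bigr)+\frac{\kappa_T}{T}\|b^{(g)}\|_0,
\qquad \frac{\kappa_T}{2L}\to\kappa\in(0,\infty).
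\]
The limiting loss decreases along these fits, so the danger is that the criterion stops too early. Let $\vartheta=\Theta(1+)$ be the jump of the rule.

\begin{proposition}[Critical weight]\label{prop:ic}
Let Assumptions \ref{ass:dgp} and \ref{ass:profile} hold. If $\kappa\le\vartheta(2-\vartheta)$, then $\|b^{(\hat g)}-\beta\|^2\overset p\to\rho_{\bar g}$ for every profile and grid. If $\kappa>\vartheta(2-\vartheta)$, there is a profile with $\mathcal R(\Theta,v)<\rho_0$ for which $\|b^{(\hat g)}-\beta\|^2\overset p\to\rho_0$ on every grid.
\end{proposition}

The critical value is $1$ for hard thresholding, $3/4$ for BAR, and $0$ for the Lasso and SCAD. For the extended BIC \citep{CC08} with $\kappa_T=\log T+2\gamma\log d$ and $d\asymp T^\nu$, $\nu>1$, the condition for BAR reads $\gamma\le3/4-5/(4\nu)$. No positive $\kappa$ is safe for a continuous rule. This agrees qualitatively with Table~1 of \citet{CMP26}: when the dimension exceeds $T$, their median choice is the largest penalty for the Lasso and an interior penalty for BAR.

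\section{Conclusion}

In model \eqref{eq:var}, the accuracy attainable with $o(T)$ matrix--vector products is given by a scalar equation, apart from exceptional noise variances. Weighted hard thresholding approaches it in a bounded number of sweeps. BAR lies between hard and soft thresholding, and the remaining distance to best subset selection cannot be closed within this budget. Cross-sectionally dependent predictors, and the behavior of BAR beyond the stopping point, are left open.

\appendix

\section{Auxiliary Results}

We use five standard facts.

\begin{enumerate}
\item[(A1)] \emph{Hanson--Wright inequality} \citep{RV13}. If $z\sim N(0,I)$ and $H$ is a square matrix, then for $x>0$,
\[
\PP(|z'Hz-\tr H|>x)\le2\exp\{-c\min(x^2/\|H\|_F^2,\;x/\|H\|_\op)\}.
\]

\item[(A2)] \emph{Szeg\H{o}'s theorem} \citep{Gra06}. The eigenvalues of $\Phi$ lie in the range of $f(\omega)=(1-\phi^2)/(1+\phi^2-2\phi\cos\omega)$. For continuous $h$, $T^{-1}\tr h(\Phi)\to(2\pi)^{-1}\int_0^{2\pi}h(f(\omega))\,d\omega$. The average of $(a-b\cos\omega)^{-1}$ is $(a^2-b^2)^{-1/2}$ when $a>|b|$, so
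\[
T^{-1}\tr\Phi^2\to\psi,\qquad
T^{-1}\tr\{\Phi(\sigma^2I+\rho\Phi)^{-1}\}\to1/v_*(\rho).
\]

\item[(A3)] \emph{Nets for halfspaces} \citep{Blu89}. An iid sample in $\R^T$ of size at least $CTp^{-1}\log(2/p)$ meets every halfspace of probability at least $p$, except with probability $e^{-T}$.

\item[(A4)] \emph{Sudakov--Fernique inequality} \citep{Vit00}. If two separable Gaussian processes have the same mean function, and the increments of the first have variances no larger than those of the second, then the expected supremum of the first is no larger.

\item[(A5)] \emph{Relative entropy.} If $0\preceq H\preceq\theta I$ with $\theta<1$, then
\[
{\rm KL}\bigl(N(m,I-H)\,\|\,N(\tilde m,I)\bigr)\le\tfrac12\|m-\tilde m\|^2+C_\theta\|H\|_F^2 .
\]
For any event $E$, data processing gives $\PP(E)\log\{1/\QQ(E)\}\le{\rm KL}(\PP\|\QQ)+\log2$.
\end{enumerate}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
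Fix $U$ and unit vectors $a,c$. Each of
\[
Ta'D_Uc,\qquad Ta'D_U^-c,\qquad a'X_U'Hu,\qquad u'Hu-\sigma^2\tr H
\]
is a centered quadratic form in independent standard normal variables. Its matrix has operator norm $O(1)$ and Frobenius norm $O(\sqrt T)$. For the triangular form, the matrix is the Kronecker product of $(a_jc_i1\{i<j\})_{j,i}$ and $\Phi^{1/2}H\Phi^{1/2}$, and the first factor has Frobenius norm at most one. By (A1), each form exceeds $Tx$ in absolute value with probability at most $2e^{-cTx^2}$, for $0<x\le1$.

There are $e^{o(T)}$ sets $F$. A $1/4$-net of the unit sphere of $\R^U$ has at most $9^{|U|}=e^{o(T)}$ points, and each norm in the statement is at most twice the corresponding maximum over nets. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
\emph{Step 1: irrelevant predictors.} Fix $j\notin S$ and consider a second run in which $b_j$ is held at zero. That run is independent of $X_j$, and it agrees with the actual run until $j$ first becomes active. Suppose it reaches line~\ref{line:update} for $j$ in sweep $g$. Conditionally on that run, $T^{-1}X_j'W_gr$ is centered normal, with variance at most $(1-\delta)\tau_g^2/T$ by line~\ref{line:stop}. Hence
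\[
\PP(j\text{ is ever active})\le2Ge^{-L/(1-\delta)}\le2Ge^{-(1+\delta)L}.
\]
Let $F$ be the set of such $j$. Since $d=Te^L$, we have $\E|F|\le2GTe^{-\delta L}$. With probability tending to one, $|F|\le k_T:=Te^{-\delta L/2}=o(T/L)$.

This $k_T$ satisfies the condition of Lemma~\ref{lem:gram}. Apply the lemma with $H=I$, $W_g$ and $W_g\Phi W_g$, and put $U=S\cup F$. We now argue deterministically on events of probability tending to one on which all its errors are $o(1)$. Every iterate is supported on $U$.

\emph{Step 2: the stopping statistic.} For $b$ supported on $U$ and $r=y-Xb$,
\begin{equation}\label{eq:guard}
T^{-1}r'W_g\Phi W_gr=\ell_g(\|b-\beta\|^2)+o(1+\|b-\beta\|^2),
\end{equation}
where $\ell_g(\rho)=\lim T^{-1}\tr\{W_g\Phi W_g(\sigma^2I+\rho\Phi)\}$. This function is affine. Its slope is at least one, by Cauchy--Schwarz and $\tr(W_g\Phi)=T$. For both choices of weights, (A2) gives
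\[
\ell_g(\bar\rho_g)=v(\bar\rho_g)=(1-\delta)\tau_g^2 .
\]
In particular, every vector whose residual passes line~\ref{line:stop} has $\|b-\beta\|=O(1)$.

\emph{Step 3: one sweep.} Consider any executed initial part of sweep $g$. For a visited $j\in U$, write the argument of the rule as $\beta_j+\zeta_j$. Let $D$ and $D^-$ be the matrices of Lemma~\ref{lem:gram} for $H=W_g$. Then
\[
\zeta_j=\bigl[D^-(\beta-b^+)_U+(D-D^-)(\beta-b^{(g-1)})_U+T^{-1}X_U'W_gu\bigr]_j .
\]
In the cyclic version, $b^+$ is the state just before the last executed update. In the simultaneous version, $b^+=b^{(g-1)}$. Both $b^+$ and $b^{(g-1)}$ have passed line~\ref{line:stop}, so $\sum_j\zeta_j^2=o(1)$. We claim that, summing over visited $j\in U$,
\begin{equation}\label{eq:stable}
\sum_j\{\Theta_{\tau_g\epsilon}(\beta_j+\zeta_j)-\Theta_{\tau_g\epsilon}(\beta_j)\}^2=o(1).
\end{equation}
The indices in $F$ contribute at most $\sum\zeta_j^2$. For $j\in S$, put $x_j=|\beta_j|/\epsilon$, fix $0<\eta_2<\eta_1/2$, and consider the conditions
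\[
x_j\le1/\eta_1,\qquad |x_j-\tau_g|\ge\eta_1,\qquad |\zeta_j|\le\eta_2\epsilon .
\]
Since $s\epsilon^2=O(1)$, uniform continuity shows that the indices meeting all three contribute an amount that vanishes with $\eta_2$. Any other index contributes at most $C(\beta_j^2+\zeta_j^2)$. If only the third condition fails, then $\beta_j^2\le\zeta_j^2/(\eta_1\eta_2)^2$. The indices failing one of the first two satisfy
\[
\limsup\sum\beta_j^2\le\int x^2\,1\{x\ge1/\eta_1\text{ or }|x-\tau_g|\le\eta_1\}\,d\mu .
\]
As $\tau_g$ is not an atom, letting $T\to\infty$, $\eta_2\to0$ and $\eta_1\to0$ in turn proves \eqref{eq:stable}.

\emph{Step 4: part (i).} Put $\tau_0=\infty$ and $\Theta_\infty=0$. By \eqref{eq:stable}, every state in sweep $g$ is within $o(1)$ of the vector equal to $\Theta_{\tau_g\epsilon}(\beta_j)$ on visited coordinates and to $\Theta_{\tau_{g-1}\epsilon}(\beta_j)$ on the others. Since $|x-\Theta_\tau(x)|$ is nondecreasing in $\tau$,
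\begin{equation}\label{eq:sandwich}
\rho_g-o(1)\le\|b-\beta\|^2\le\rho_{g-1}+o(1)
\end{equation}
throughout the sweep. A completed sweep has loss $\rho_g+o(1)$.

If $g$ is reachable, then $\rho_{i-1}<\bar\rho_i$ for $i\le g$. By \eqref{eq:guard} and \eqref{eq:sandwich}, the algorithm does not stop during these sweeps. The residual sum of squares follows from Lemma~\ref{lem:gram} with $H=I$. Finally, the activity of $j\in S$ can differ from $1\{x_j>\tau_g\}$ only if $|x_j-\tau_g|\le\eta_1$ or $|\zeta_j|>\eta_1\epsilon$. The number of such indices, multiplied by $\epsilon^2$, is at most $\mu[\tau_g-\eta_1,\tau_g+\eta_1]+o(1)$. Letting $\eta_1\to0$ gives the support size.

\emph{Step 5: part (ii).} Write $\tau_*=\tau(\Theta,v)$ and choose $\tau'>\tau_*$ with $R_\Theta(\tau')\le R_\Theta(\tau_*)+\eta$. On $[\tau',\infty)$, the ratio $v(R_\Theta(\tau))/\tau^2$ is upper semicontinuous, is below one, and tends to zero. It is therefore at most $1-3\delta_0$ for some $\delta_0>0$. We may also require $\sigma\le(1-\delta_0)\tau'$, so that $\tau_G\le\tau'$.

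The index $1$ is reachable. If $g\ge2$ and $\tau_{g-1}>\tau'$, then
\[
v(\rho_{g-1})\le(1-3\delta)\tau_{g-1}^2<(1-\delta)\tau_g^2 .
\]
Thus the first $g$ with $\tau_g\le\tau'$ is reachable. Part (i) and \eqref{eq:sandwich} give the upper bound.

Suppose the algorithm arrives at the first $g$ with $\tau_g\le\tau_*$. Then $v(\rho_{g-1})\ge v(R_\Theta(\tau_*))\ge\tau_*^2>(1-\delta)\tau_g^2$, so $\rho_{g-1}>\bar\rho_g$. By \eqref{eq:guard}, it stops before making an update. All updates therefore use thresholds above $\tau_*$, and \eqref{eq:sandwich} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lasso}]
Write $X_0=X_{S^c}$. We first establish two uniform estimates. Fix $\eta\in(0,1)$. For a unit vector $r$ and large $L$, the halfspace $\{z:z'r>(1-\eta)\sqrt{2L}\}$ has Gaussian probability at least $e^{-(1-\eta)L}$. Since $TLe^{(1-\eta)L}=o(d)$, (A3) gives
\begin{equation}\label{eq:inradius}
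\|X_0'r\|_\infty\ge(1-o_p(1))\sqrt{2L}\,\|r\|\qquad\text{for all }r\in\R^T .
\end{equation}
This is a form of the inradius bound for Gaussian polytopes due to \citet{Glu89}.

Let $\mathcal H$ be the span of $u$ and the columns of $X_S$, which is independent of $X_0$. For unit $h\in\mathcal H$ and $\|b\|\le1$, compare $h'X_0b-\sqrt{2L}\|b\|_1$ with $h'z_1+b'z_2-\sqrt{2L}\|b\|_1$, where $z_1,z_2$ are independent standard normal vectors. Between $(h,b)$ and $(\tilde h,\tilde b)$, the increment variance of the second process exceeds that of the first by $2(1-h'\tilde h)(1-b'\tilde b)\ge0$. By (A4), the expected supremum of the first is at most
\[
\sqrt{s+1}+\bigl\{d\,\E(|z_{2,1}|-\sqrt{2L})_+^2\bigr\}^{1/2}\le\sqrt{s+1}+C\sqrt{T/L}.
\]
The supremum is nonnegative, so Markov's inequality yields
\begin{equation}\label{eq:chevet}
h'X_0b\le\|h\|\bigl\{\sqrt{2L}\|b\|_1+o_p(\sqrt T)\|b\|\bigr\}
\qquad\text{for all }h\in\mathcal H\text{ and all }b.
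\end{equation}

Now take any Lasso solution with $\|\hat b-\beta\|^2\le\rho_0$; for the others there is nothing to prove. Put $r=y-X\hat b\ne0$, $\hat b_0=\hat b_{S^c}$ and $h=y-X_S\hat b_S=r+X_0\hat b_0$. Then $h\in\mathcal H$, and Lemma~\ref{lem:gram} gives
\[
\|h\|^2/T=\sigma^2+\|\hat b_S-\beta_S\|^2+o_p(1).
\]
The optimality conditions imply $X'r\in\|X'r\|_\infty\,\partial\|\hat b\|_1$. Hence \eqref{eq:inradius} and \eqref{eq:chevet} give, respectively,
\[
\frac{h'r}{\|r\|}\ge\|r\|+(1-o_p(1))\sqrt{2L}\|\hat b_0\|_1,\qquad
\|h\|\le\|r\|+\sqrt{2L}\|\hat b_0\|_1+o_p(\sqrt T).
\]
The angle between $h$ and $r$ thus tends to zero. With $\tilde r=\|h\|r/\|r\|$, Lemma~\ref{lem:gram} gives $T^{-1}X_S'\tilde r=\beta_S-\hat b_S+\zeta$, where $\|\zeta\|=o_p(1)$.

Define $\tilde\tau$ by $\tilde\tau\epsilon=T^{-1}\|X'\tilde r\|_\infty$. The optimality conditions on $S$ now read $\hat b_S=\Theta^{\rm soft}_{\tilde\tau\epsilon}(\beta_S+\zeta)$. Soft thresholding is nonexpansive, and $\int\min(x,\tau)^2d\mu_T\to R_{\rm soft}(\tau)$ uniformly in $\tau$. Therefore $\|\hat b_S-\beta_S\|^2=R_{\rm soft}(\tilde\tau)+o_p(1)$. By \eqref{eq:inradius},
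\[
\tilde\tau^2\ge(1-o_p(1))\{\sigma^2+R_{\rm soft}(\tilde\tau)\}.
\]
The function $\{\sigma^2+R_{\rm soft}(\tau)\}/\tau^2$ is continuous and strictly decreasing, so $\tilde\tau\ge\tau({\rm soft},v_0)-o_p(1)$. No remainder depends on $\lambda$, and the result follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
Given $\xi$, the blocks are independent. Let $p_i$ be the largest posterior probability of a position in block $i$. A most likely position is the one maximizing $|\xi_j|$, so $\E p_i$ is the probability that this position is correct. The signal in a block is at most $(1-\delta_1)\sqrt{2L}$. For independent standard normal $z_j$, it follows that
\[
\E p_i\le\PP\bigl(|z_M|>\tfrac{\delta_1}2\sqrt{2L}\bigr)
+\PP\Bigl(\max_{j<M}|z_j|\le(1-\tfrac{\delta_1}2)\sqrt{2L}\Bigr)\le e^{-2c_1L}
\]
for large $T$, with $c_1=\delta_1^2/10$. Indeed, the first term is at most $2e^{-\delta_1^2L/4}$ and the second is at most $\exp(-e^{\delta_1L/2})$.

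Call a block bad if $p_i>e^{-c_1L}$. Blocks are bad independently, each with probability at most $e^{-c_1L}$. Split $\beta=\beta_{\rm bad}+\beta_{\rm good}$ accordingly. The event $\|\beta_{\rm bad}\|^2>\eta/4$ requires at least $\eta T/(8\tau^2L)$ bad blocks, so
\begin{equation}\label{eq:bad}
\PP(\|\beta_{\rm bad}\|^2>\eta/4)\le2^s\exp\{-c_1\eta T/(8\tau^2)\}.
\end{equation}

Let $\beta_{(i)}$ be a good block, take $\theta\in\R^M$, and put $x=\tau\epsilon\|\theta\|$. Always $|\theta'\beta_{(i)}|\le x$, and at most $x^2$ positions give $|\theta'\beta_{(i)}|>1$. Using $x^2\le e^x$ and $2x-c_1L\le x^2/(c_1L)$,
\[
\E\bigl[e^{\theta'\beta_{(i)}}\mid\xi\bigr]\le e+x^2e^{x-c_1L}\le4\exp\{x^2/(c_1L)\}.
\]
Multiplying over the good blocks gives, for every vector $\theta$ of full length,
\[
\E\bigl[e^{\theta'\beta_{\rm good}}\mid\xi,\Pi\bigr]\le4^s\exp\{2\tau^2\|\theta\|^2/(c_1T)\}.
\]
Take $\theta=\{c_1T/(8\tau^2)\}^{1/2}\Pi z$, with an independent $z\sim N(0,I)$, and average over $z$:
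\[
\E\exp\{c_1T\|\Pi\beta_{\rm good}\|^2/(16\tau^2)\}\le4^s\,\E e^{\|\Pi z\|^2/4}\le4^s2^{N/2}.
\]
Apply Markov's inequality at $\|\Pi\beta_{\rm good}\|^2>\eta/4$ and add \eqref{eq:bad}. This proves the lemma with $c=c_1/(64\tau^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: reduction.} Increasing $\tau$ slightly preserves \eqref{eq:barrier}, so we may assume it is not an atom of $\mu$. We may also assume $\rho:=R_{\rm hard}(\tau)>0$. Put $J=1/v_*(\rho)$, and fix $\delta_1\in(0,1)$ with $\tau^2J<(1-\delta_1)^2$.

Reveal to the algorithm every coefficient larger than $\tau\epsilon$ in magnitude, together with its position and its column. Subtract their contribution from $y$ and delete these columns. The remaining vector, still called $\beta$, has deterministic squared norm $\rho_T\to\rho$. Its uniform placement can be generated in two stages. First draw disjoint random blocks of size $M=\lfloor(d-s)/s\rfloor$, one for each remaining magnitude. Then draw a uniform position in each block. Reveal the blocks too. Since $M\ge e^L$ for large $T$, the prior is now that of Lemma~\ref{lem:seq}. We condition on the revealed information and the random seed; all bounds below are uniform in both.

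Premultiply the model by $\Phi^{-1/2}$ and keep the names $y$ and $u$. Then
\[
y=Z\beta+u,\qquad u\sim N(0,\Omega),\qquad\Omega=\sigma^2\Phi^{-1}\succeq\omega_0I,
\]
where $Z$ has iid standard normal entries and $\omega_0>0$ is constant. Products with $X$ and with $Z$ are equivalent. The vector $y$ is independent of $\beta$, with law $N(0,V_0)$, where $V_0=\Omega+\rho_TI$.

Call $Z'a$ a row query and $Zc$ a column query. Increasing $N$ by two, let the first query be the row query along $V_0^{-1}y$, and let the last be the column query along $\hat\beta$. By Gram--Schmidt, the query vectors of each type may be taken orthonormal. A redundant query is replaced by any new direction.

After $k$ queries, let $A_k$ and $B_k$ be the projections onto the orthogonal complements of the row and column query vectors, respectively. The new information at step $k$ is $B_{k-1}Z'a$ or $A_{k-1}Zc$, which we call the $k$th answer. The first $k$ answers determine $Z-A_kZB_k$, and conversely. Put
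\[
\beta^k=B_k\beta,\qquad q_k=\rho_T-\|\beta^k\|^2=\|(I-B_k)\beta\|^2 .
\]
Since $B_N\hat\beta=0$, the loss is at least $\rho_T-q_N$. It suffices to prove $q_N\overset p\to0$.

\emph{Step 2: the law of the answers.} Let $\F_k$ be generated by $\beta$, $y$ and the first $k$ answers. Define
\[
V_k=\Omega+\|\beta^k\|^2A_k,\qquad m_k=V_k^{-1}\{y-(Z-A_kZB_k)\beta\}.
\]
The quantities $A_k,B_k,q_k,V_k$ are $\F_{k-1}$-measurable, and $m_k$ is $\F_k$-measurable.

Given $\beta$, each observation is a linear function of the Gaussian pair $(Z,u)$, chosen from earlier observations. By induction, conditional laws can be computed as if the queries were fixed. For fixed queries, $A_kZB_k$, $Z-A_kZB_k$ and $u$ are independent. The vector in braces equals $A_kZ\beta^k+u$ and has covariance $V_k$. Gaussian regression therefore gives
\begin{equation}\label{eq:post}
\E[\Omega^{-1}u\mid\F_k]=m_k,\qquad
{\rm Cov}(\Omega^{-1}u\mid\F_k)=\Omega^{-1}-V_k^{-1}.
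\end{equation}
For $a,\tilde a$ in the range of $A_k$ and $c,\tilde c$ in the range of $B_k$, it also gives
\begin{align*}
\E[a'Zc\mid\F_k]&=(a'm_k)(c'\beta),\\
{\rm Cov}(a'Zc,\tilde a'Z\tilde c\mid\F_k)&=(a'\tilde a)(c'\tilde c)-(a'V_k^{-1}\tilde a)(c'\beta)(\tilde c'\beta).
\end{align*}
Abbreviate $(A,B,V,m,b)=(A_{k-1},B_{k-1},V_{k-1},m_{k-1},\beta^{k-1})$. Given $\F_{k-1}$, the $k$th answer has law
\begin{align}
&N\bigl(\alpha_kb,\;B-(a'V^{-1}a)\,bb'\bigr),&&\alpha_k=a'm&&\text{(row query)},\label{eq:row}\\
&N\bigl(\chi_kAm,\;A-\chi_k^2AV^{-1}A\bigr),&&\chi_k=c'\beta&&\text{(column query)}.\label{eq:col}
\end{align}
Set $\alpha_k=0$ at column queries and $\chi_k=0$ at row queries, so that $\chi_k^2=q_k-q_{k-1}$. We have $AV^{-1}A\preceq A/(\omega_0+\|b\|^2)$ and $\chi_k^2\le\|b\|^2$. Both subtracted matrices therefore have operator norm at most $\rho_T/(\omega_0+\rho_T)$, which is bounded away from one. By (A1) and (A2),
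\begin{equation}\label{eq:first}
\alpha_1^2/T=\|V_0^{-1}y\|^2/T\overset p\to J .
\end{equation}

\emph{Step 3: later row queries add little signal.} Put $Y_0=0$ and
\[
Y_k=\|A_km_k\|^2+\sum_{i=2}^k\alpha_i^2\qquad(k\ge1).
\]
By \eqref{eq:post}, $m_k$ is a martingale and
\[
\E[\|m_k-m_{k-1}\|^2\mid\F_{k-1}]=\tr V_k^{-1}-\tr V_{k-1}^{-1}.
\]
Also $A_1m_0=0$, and $\|A_{k-1}m_{k-1}\|^2=\|A_km_{k-1}\|^2+\alpha_k^2$. Hence, for all $k\ge1$,
\begin{equation}\label{eq:energy}
\E[Y_k-Y_{k-1}\mid\F_{k-1}]\le\tr V_k^{-1}-\tr V_{k-1}^{-1}.
\end{equation}
Since $V_0\succeq V_k\succeq\omega_0I$,
\begin{equation}\label{eq:trace}
\tr V_k^{-1}-\tr V_0^{-1}\le\omega_0^{-2}\tr(V_0-V_k)\le C(Tq_k+N).
\end{equation}

Fix $\eta\in(0,1)$ so small that $\tau^2(J+2\sqrt\eta)\le(1-\delta_1)^2$. Constants below do not depend on $\eta$. Let $\mathsf n$ be the largest $n\le N$ such that
\[
q_k\le\eta\quad\text{and}\quad Y_{k-1}\le\sqrt\eta\,T\qquad\text{for all }1\le k\le n.
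\]
These conditions are predictable and hold at $k=1$, so $\mathsf n\ge1$ is a stopping time. Summing \eqref{eq:energy} up to $\mathsf n$ and using \eqref{eq:trace} gives $\E Y_{\mathsf n}\le C(\eta T+N)$. Define the $\F_{\mathsf n}$-measurable event
\[
E=\bigl\{\mathsf n<N,\ q_{\mathsf n+1}>\eta,\ Y_{\mathsf n}\le\sqrt\eta\,T,\ \alpha_1^2\le(J+\sqrt\eta)T\bigr\}.
\]
If $q_N>\eta$, then $\mathsf n<N$, and either $q_{\mathsf n+1}>\eta$ or $Y_{\mathsf n}>\sqrt\eta\,T$. Markov's inequality and \eqref{eq:first} thus give
\begin{equation}\label{eq:toE}
\PP(q_N>\eta)\le\PP(E)+C\sqrt\eta+o(1).
\end{equation}

\emph{Step 4: change of measure.} All the quantities just defined are explicit functions of $\beta$, $y$ and the answers. In particular, $Z-A_kZB_k$ is the sum over steps of $a\,(\text{answer})'$ or $(\text{answer})\,c'$. They therefore remain defined under other laws for the answers.

Let $[\alpha]$ denote $\alpha$ rounded toward zero. Define a law $\QQ$ under which $(\beta,y)$ has the same law as before, while \eqref{eq:row} and \eqref{eq:col} are replaced by $N([\alpha_k]b,B)$ and $N(0,A)$. Apply (A5) on the range of $B$ or $A$. A row query contributes conditional relative entropy at most $C$, because $|\alpha_k-[\alpha_k]|\le1$ and the covariance correction has rank one. A column query has $k\ge2$ and contributes at most
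\[
\tfrac12\chi_k^2\|A_{k-1}m_{k-1}\|^2+CT\chi_k^4\le\tfrac12\chi_k^2Y_{k-1}+CT\chi_k^4 .
\]
Since $\sum_{k\le\mathsf n}\chi_k^2\le\eta$, the chain rule gives
\begin{equation}\label{eq:KL}
{\rm KL}\bigl(\PP|_{\F_{\mathsf n}}\,\big\|\,\QQ|_{\F_{\mathsf n}}\bigr)\le C(\eta^{3/2}T+N).
\end{equation}

\emph{Step 5: $E$ is unlikely under $\QQ$.} On $E$, the pair $(\mathsf n,([\alpha_k])_{k\le\mathsf n})$ belongs to
\[
\mathcal Z=\bigl\{(n,z):1\le n<N,\ z\in\mathbb Z^n,\ \|z\|^2\le(J+2\sqrt\eta)T\bigr\}.
\]
For every $x>0$,
\[
|\mathcal Z|\le Ne^{x(J+2)T}\Bigl(\sum_{i\in\mathbb Z}e^{-xi^2}\Bigr)^N .
\]
As $N=o(T)$ and $x$ is arbitrary, $|\mathcal Z|\le e^{o(T)}$.

For a fixed $(n,z)\in\mathcal Z$, define $\QQ_{n,z}$ on $\F_n$ in the same way as $\QQ$, with $z_k$ in place of $[\alpha_k]$. The two laws have the same transition densities on the $\F_n$-measurable event $\{\mathsf n=n,\ [\alpha_k]=z_k\text{ for all }k\le n\}$. Therefore
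\[
\QQ(E)\le\sum_{(n,z)\in\mathcal Z}\QQ_{n,z}(q_{n+1}>\eta).
\]
Under $\QQ_{n,z}$, the row answers can be generated as $B_{k-1}\xi_k$, where the $\xi_k\sim N(z_k\beta,I)$ are independent given $\beta$. The vector $y$ and the column answers can be generated from auxiliary noise independent of $(\beta,\xi_1,\dots,\xi_n)$. The statistic
\[
\xi=\sum_kz_k\xi_k/\|z\|\sim N(\|z\|\beta,I)
\]
is sufficient for $\beta$; if $z=0$, take $\xi$ to be pure noise. Thus $I-B_{n+1}$ is conditionally independent of $\beta$ given $\xi$. Its rank is at most $N$, and $\tau^2\|z\|^2/T\le(1-\delta_1)^2$. Lemma~\ref{lem:seq}, together with $s+N=o(T)$, gives
\begin{equation}\label{eq:QE}
\QQ(E)\le\exp\{-c\eta T+o(T)\}.
\end{equation}

By \eqref{eq:KL}, \eqref{eq:QE} and (A5), $\limsup\PP(E)\le C\sqrt\eta$. By \eqref{eq:toE}, $\limsup\PP(q_N>\eta)\le C\sqrt\eta$ for every small $\eta$. Hence $q_N\overset p\to0$.
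\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
(i) The upper bound is Theorem~\ref{thm:path}(ii). Write $\mathcal R_\sigma=\mathcal R({\rm hard},v_*)$, and let $\underline{\mathcal R}_\sigma$ be the supremum of $R_{\rm hard}(\tau)$ over \eqref{eq:barrier}. Theorem~\ref{thm:lower} gives the lower bound $\underline{\mathcal R}_\sigma$. Since $v_*$ is strictly increasing in $\sigma$, we have $\underline{\mathcal R}_\sigma\le\mathcal R_\sigma\le\underline{\mathcal R}_{\sigma'}$ for $\sigma<\sigma'$. The open intervals $(\underline{\mathcal R}_\sigma,\mathcal R_\sigma)$ are thus disjoint, so at most countably many are nonempty.

(ii) Here $\mu=\bar\mu\delta_x$, $\rho_0=\bar\mu x^2$, and $T/T_*\to x^2/v_*(\rho_0)$. If the limit is below one, apply Theorem~\ref{thm:lower} with $\tau=x$. If it is above one, choose $\tau_1<x$ and $\delta$ with $(1-\delta)\tau_1^2>v_*(\rho_0)$, and apply Theorem~\ref{thm:path}(i).
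\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bss}]
Write $X=\Phi^{1/2}Z$. There are at most $e^{C_0T}$ supports of size $2s$, where $C_0$ depends only on $\bar\mu$. By (A1) and a net argument, $\|Z_U\|_\op\le C_1\sqrt T$ for all of them with probability tending to one.

For a fixed unit vector $c$ and small $x>0$, the chi-squared lower tail gives $\PP(\|Zc\|\le2x\sqrt T)\le(2\sqrt e\,x)^T$. Fix $x$ with $2\sqrt e\,x<e^{-C_0-1}$, and take a union bound over $(x/C_1)$-nets on all the supports. Each net has $e^{o(T)}$ points. With probability tending to one, $\|Zc\|\ge x\sqrt T\|c\|$ for every $2s$-sparse $c$.

Finally, the constrained minimizer satisfies $\|X(\hat\beta-\beta)\|\le2\|u\|$, and $\|u\|^2/T\overset p\to\sigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ic}]
With $\tau_0=\infty$, Theorem~\ref{thm:path}(i) gives
\[
IC(g)\overset p\to I_g:=\log(\sigma^2+\rho_g)+\kappa\,\mu(\tau_g,\infty),\qquad0\le g\le\bar g .
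\]
For $x>\tau_g$ we have $x-\Theta_{\tau_g}(x)\le(1-\vartheta)x$. Therefore
\[
\rho_{g-1}-\rho_g\ge\vartheta(2-\vartheta)\,\tau_g^2\,\mu(\tau_g,\tau_{g-1}].
\]
Reachability implies $\sigma^2+\rho_{g-1}<\tau_g^2$, so
\[
\log\frac{\sigma^2+\rho_{g-1}}{\sigma^2+\rho_g}\ge\frac{\rho_{g-1}-\rho_g}{\tau_g^2},
\]
strictly if $\rho_g<\rho_{g-1}$. When $\kappa\le\vartheta(2-\vartheta)$, the sequence $I_g$ is thus nonincreasing, and decreases strictly whenever $\rho_g$ does. Every minimizer has $\rho_g=\rho_{\bar g}$.

Now let $\kappa>\vartheta(2-\vartheta)$. Choose $x>\sigma$ so close to $\sigma$ that $x^2-\{x-\Theta_\sigma(x)\}^2<\kappa\sigma^2$. Take $\mu=\bar\mu\delta_x$, with $\bar\mu$ so small that $v(\bar\mu x^2)<x^2$. Then $\tau(\Theta,v)<x$, and so $\mathcal R(\Theta,v)<\rho_0$. Every grid point exceeds $\sigma$. If $g\le\bar g$ and $\tau_g<x$, it follows that
\[
I_g-I_0\ge\kappa\bar\mu-(\rho_0-\rho_g)/\sigma^2>0 .
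\]
Hence every minimizer has $\tau_g>x$, and therefore $\rho_g=\rho_0$.
\end{proof}

\end{document}
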